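# SHARP BOUNDS FOR MULTILEVEL SUBSPACE CORRECTION IN ARBITRARY ORDER WITH ROUGH COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's theory estimates the convergence of successive subspace correction by two parameters, $K_0$ and $K_1$, which do not depend on the order of the corrections. For linear finite elements on $J$ nested quasi-uniform meshes with geometrically decreasing mesh size, both are bounded if the diffusion coefficient is smooth. We determine what happens when the coefficient is only bounded above and below. The worst value of $K_1$ then grows like $\sqrt{\log J}$ if the subspaces are the $J$ finite element spaces, and like $\sqrt J$ if they are spanned by the individual nodal functions of all levels. With standard smoothers and the worst order, the number of sweeps needed to halve the energy error grows like $\log J$ and $J$, respectively. In the second case a plain sweep across the domain is a worst order. The examples exist in every dimension and with contrast arbitrarily close to one.

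The exact smoothness requirement is also found. Convergence is uniform in $J$ and in the order, for all coefficients with a concave modulus of continuity $\mu$, if and only if $\mu(\delta)=O((\log\log\delta^{-1})^{-1/2})$ in the first case and $\mu(\delta)=O((\log\delta^{-1})^{-1/2})$ in the second. The lower bounds use orders other than that of the V-cycle.

**Key words.** subspace correction, multigrid, ordering, rough coefficients, strengthened Cauchy–Schwarz inequalities, lower bounds, martingales

**AMS subject classifications.** 65N55, 65F10, 65N30, 60G42

## 1. Introduction

We consider the problem

$$-\nabla\cdot a\nabla U=F\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega, \tag{1.1}$$

discretized by linear elements on the finest of $J$ nested meshes. Xu [13] analyzes parallel (PSC) and successive (SSC) subspace correction for such problems by means of two parameters. The first, $K_0$, measures the stability of the space decomposition. The second, $K_1$, bounds the interaction over an *arbitrary* set of pairs of subspaces. As a result, his estimate for SSC holds for all orders of correction at once.

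For smooth $a$ both parameters are bounded [13, Lemma 6.8]. The bound for $K_0$ needs only upper and lower bounds on $a$, but the proof for $K_1$ differentiates $a$. Our purpose is to find how far this smoothness can be weakened, and how much is lost beyond that point.

Two decompositions are treated. The *level decomposition* consists of the $J$ finite element spaces. The *nodal decomposition* consists of the spans of the single nodal functions of all levels. We put

$$\Lambda(J)=\log_2(J+1)\ \text{ for the level decomposition},\qquad \Lambda(J)=J\ \text{ for the nodal decomposition}.$$

Let $E$ be the error operator of one sweep with standard subspace solvers and a damping factor $\omega\in(0,1]$. For uniformly elliptic coefficients within distance $\epsilon$ of a fixed Lipschitz coefficient, and in the worst case over coefficients and orders, we prove

$$1+K_1\eqsim 1+\epsilon\sqrt{\Lambda(J)},\qquad 1-\|E\|_A^2\eqsim\frac{\omega}{1+\omega^2\epsilon^2\Lambda(J)}. \tag{1.2}$$

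In the examples the PSC preconditioner is uniformly well conditioned, yet no choice of damping makes SSC uniformly convergent. They attain Xu's Fundamental Theorem II up to a constant factor for every $\omega\in(0,1]$.

To our knowledge, the best earlier estimate for arbitrary orders and bounded coefficients is that of Griebel and Oswald [8]. It loses the squared logarithm of the number of subspaces. That loss is unavoidable for general matrices [11], but we know of no earlier example of any unbounded loss for these two decompositions of (1.1) with bounded contrast. For $\omega=1$ the comparison is as follows.

| Decomposition | Sweeps to halve the error, by [8] | True worst case | Critical modulus of continuity |
|---|---|---|---|
| level | $O(\log^2J)$ | $\eqsim\log J$ | $(\log\log\delta^{-1})^{-1/2}$ |
| nodal | $O(J^2)$ | $\eqsim J$ | $(\log\delta^{-1})^{-1/2}$ |

Section 2 recalls the abstract theory and adds a lemma for proving lower bounds. Section 3 describes the finite element setting. The upper bounds for $K_1$ are proved in §4 and the matching examples are constructed in §5. Section 6 treats continuous coefficients. Related work is discussed at the end of §§2–5.

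## 2. Preliminaries

**2.1. Successive subspace correction.** Let $\mathcal V=\sum_i\mathcal V_i$ be a finite-dimensional space with inner product $(\cdot,\cdot)$. Let $A$ be symmetric positive definite (SPD) on $\mathcal V$, and write $(u,v)_A=(Au,v)$. Let $Q_i$ be the orthogonal projection onto $\mathcal V_i$, let $R_i$ be an SPD solver on $\mathcal V_i$, and put $T_i=R_iQ_iA$.

On $\mathcal V_i$ we use the inner product $\langle u,w\rangle_i=(R_i^{-1}u,w)$, with norm $|\cdot|_i$. Then

$$\langle T_iv,w\rangle_i=(v,w)_A\qquad\forall v\in\mathcal V,\ w\in\mathcal V_i. \tag{2.1}$$

We assume throughout that $\|w\|_A^2\le\omega_1|w|_i^2$ on each $\mathcal V_i$, with a fixed $\omega_1<2$.

The parameter $K_0$ is the least constant such that each $v$ has a decomposition $v=\sum v_i$ with $\sum|v_i|_i^2\le K_0\|v\|_A^2$. For a set $S$ of index pairs, let $K_S$ be the least constant such that

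$$\sum_{(i,j)\in S}(u_i,w_j)_A\le K_S\Big(\sum_i|u_i|_i^2\Big)^{1/2}\Big(\sum_j|w_j|_j^2\Big)^{1/2}\qquad\forall u_i,w_i\in\mathcal V_i.$$

Since $T_i$ maps onto $\mathcal V_i$, the parameter defined in [13, (4.3)] is $K_1=\max_SK_S$. For a total order $\prec$ of the indices, the subscript $\prec$ stands for the set $\{(i,j):j\prec i\}$.

Given $\omega\in(0,1]$, let $E$ be the product of the operators $I-\omega T_i$, applied in the order $\prec$.

**THEOREM 2.1** (Xu [13, Theorem 4.4]).

$$\|E\|_A^2\le1-\frac{\omega(2-\omega\omega_1)}{K_0(1+\omega K_\prec)^2}.$$

This is the cited theorem applied to the solvers $\omega R_i$. It is stated there with $K_1$, and its proof uses only the set $\{(i,j):j\prec i\}$.

**2.2. A comparison lemma.** The next lemma shows that the iteration is slow whenever there is a closed path with small steps and small residuals. The iteration itself need not follow this path.

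**LEMMA 2.2.** *Let $t_i\in\mathcal V_i$ satisfy $\sum_it_i=0$, and put $p_i=\sum_{j\prec i}t_j$. For all $v\in\mathcal V$ and $s\ge1$,*

$$\|v\|_A^2-\|E^sv\|_A^2\le\frac{64\,s}{(2-\omega_1)^2}\sum_i\Big(\omega^{-1}|t_i|_i^2+\omega\,|T_i(v-p_i)|_i^2\Big).$$

*Proof.* After replacing $R_i$ by $\omega R_i$ we may assume $\omega=1$. Number the steps of the $s$ sweeps by $n$. Let $i$ be the index used in step $n$, and abbreviate

$$t^n=t_i,\qquad \rho^n=T_i(v-p_i),\qquad |\cdot|=|\cdot|_i.$$

Starting from $e^0=w^0=v$, define

$$z^n=T_ie^{n-1},\qquad e^n=e^{n-1}-z^n,\qquad w^n=w^{n-1}-t^n.$$

Because $\sum t_i=0$, we have $w^{n-1}=v-p_i$ in every sweep.

Put $d^n=e^n-w^n$ and $y^n=z^n-t^n$. Then $d^n=d^{n-1}-y^n$ and $T_id^{n-1}=y^n+t^n-\rho^n$. By (2.1),

$$\|d^{n-1}\|_A^2-\|d^n\|_A^2=2\langle T_id^{n-1},y^n\rangle_i-\|y^n\|_A^2\ge(2-\omega_1)|y^n|^2-2|t^n-\rho^n|\,|y^n|.$$

The left sides have a nonpositive sum, since $d^0=0$. Let $\mathsf y,\mathsf z,\mathsf t,\mathsf r$ be the $\ell^2$ norms of the sequences $|y^n|,|z^n|,|t^n|,|\rho^n|$. It follows that

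$$\mathsf y\le\frac{2(\mathsf t+\mathsf r)}{2-\omega_1},\qquad \mathsf z\le\mathsf y+\mathsf t\le\frac{4(\mathsf t+\mathsf r)}{2-\omega_1}.$$

Finally, $\|e^{n-1}\|_A^2-\|e^n\|_A^2=2|z^n|^2-\|z^n\|_A^2\le2|z^n|^2$. Summation over $n$ completes the proof. □

**Bibliographic comments.** An exact formula for $\|E\|_A$ is due to Xu and Zikatanov [14]. It involves an infimum over all decompositions of a vector. Lemma 2.2 is a related dual estimate, which avoids the infimum and also covers powers of $E$. The effect of the order for general matrices is studied in [11], [12].

## 3. Finite element setting

**3.1. Spaces and solvers.** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz polyhedron. As in [13, §6], let $\mathcal T_1,\mathcal T_2,\dots$ be nested simplicial triangulations, and let $h_k=\gamma^{2k}$ with $0<\gamma<1$. Each element of $\mathcal T_k$ has diameter at most $Ch_k$ and contains a ball of radius $ch_k$.

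Let $\mathcal M_k\subset H_0^1(\Omega)$ be the piecewise linear space on $\mathcal T_k$, and take $\mathcal V=\mathcal M_J$. From now on $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and

$$(u,v)_A=\int_\Omega a\,\nabla u\cdot\nabla v.$$

Fix any $\alpha>1$. We call $a$ *admissible* if it is measurable and $\alpha^{-1}\le a\le\alpha$.

In the level decomposition the subspaces are $\mathcal M_1,\dots,\mathcal M_J$. In the nodal decomposition they are the spaces $\operatorname{span}\{\phi_i\}$, where $\phi_i$ runs through the nodal bases of all these spaces. In either case $k(i)$ denotes the level of $\mathcal V_i$. For a family $\mathbf u=(u_i)$ with $u_i\in\mathcal V_i$, put

$$\|\mathbf u\|_*^2=\sum_ih_{k(i)}^{-2}\|u_i\|^2. \tag{3.1}$$

Besides $\omega_1<2$, our only assumption on the solvers is

$$|w|_i^2\eqsim h_{k(i)}^{-2}\|w\|^2\qquad\forall w\in\mathcal V_i. \tag{3.2}$$

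This covers suitably scaled Richardson and Jacobi smoothers and the symmetric Gauss–Seidel smoother on the levels. It also covers exact solvers on the nodal subspaces.

The constants in $\lesssim$, $\gtrsim$ and $\eqsim$ may depend on $\Omega$, the mesh constants, $\alpha$, $\omega_1$ and the constants in (3.2). Where a Lipschitz function $a_0$ appears, they may also depend on $a_0$. They never depend on $J$, $\epsilon$, $\omega$, $s$, $S$ or the order.

The optimality of the multilevel nodal basis preconditioner [13, Theorem 6.9 and Lemma 6.8] gives

$$\sum_i|T_iv|_i^2=\sum_i(T_iv,v)_A\eqsim\|v\|_A^2,\qquad K_0\eqsim1. \tag{3.3}$$

These relations hold for both decompositions and all admissible $a$. Indeed, $A$ is spectrally equivalent to the operator with $a=1$. By (3.2) and the $L^2$ stability of the nodal bases, the operators $\sum R_iQ_i$ of the two decompositions are spectrally equivalent as well.

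For $b\in L^\infty(\Omega)$ of any sign, let $N_S(b)$ be the least constant such that

$$\Big|\sum_{(i,j)\in S}\int_\Omega b\,\nabla u_i\cdot\nabla w_j\Big|\le N_S(b)\,\|\mathbf u\|_*\|\mathbf w\|_*.$$

Then $N_S$ is a seminorm and $K_S\eqsim N_S(a)$.

**3.2. Elementwise averages.** Put $\mathcal T_0=\{\Omega\}$. Let $\Pi_l$ replace a function by its mean on each element of $\mathcal T_l$. Set $\Delta_l=\Pi_l-\Pi_{l-1}$ for $l\ge1$, and $\Delta_l=0$ for $l\le0$. For $u\in\mathcal M_k$ we have $\Pi_k\nabla u=\nabla u$ and $\Pi_0\nabla u=0$.

**LEMMA 3.1.** *Let $u=\sum_xu(x)\phi_x$ be the nodal expansion of $u\in\mathcal M_k$, and let $0\le l\le k$. Then*

$$\Big\|\sum_x|u(x)|\,|\Pi_l\nabla\phi_x|\Big\|\lesssim\gamma^{k-l}h_k^{-1}\|u\|.$$

*In particular, if a vector field $H$ is piecewise constant on $\mathcal T_l$, then*

$$\Big|\int_\Omega H\cdot\nabla u\Big|\lesssim\gamma^{k-l}\,\|H\|\,h_k^{-1}\|u\|. \tag{3.4}$$

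*Proof.* The case $l=0$ is trivial. Let $l\ge1$ and $\tau\in\mathcal T_l$. The integral $\int_\tau\nabla\phi_x$ vanishes unless $x\in\partial\tau$, and it is always $O(h_k^{d-1})$. There are $O((h_l/h_k)^{d-1})$ nodes on $\partial\tau$. The Cauchy–Schwarz inequality therefore gives

$$\int_\tau\Big(\sum_x|u(x)|\,|\Pi_l\nabla\phi_x|\Big)^2\lesssim h_l^{-d}h_k^{2d-2}\Big(\frac{h_l}{h_k}\Big)^{d-1}\sum_{x\in\partial\tau}u(x)^2=\frac{h_k}{h_l}\,h_k^{d-2}\sum_{x\in\partial\tau}u(x)^2.$$

Now sum over $\tau$ and use $h_k^d\sum_xu(x)^2\eqsim\|u\|^2$. □

**Bibliographic comments.** Lemma 3.1 is a form of the strengthened Cauchy–Schwarz inequality of Yserentant [15]; see also [13, Lemma 6.1]. The nodal decomposition appears in [13, §7.3] and in Zhang [16]. Gauss–Seidel iterations on it, including those organized by position instead of by level, were developed by Griebel [6], [7].

## 4. Upper bounds for $K_1$

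For rough coefficients the interaction between two levels need not decay with their distance. We use two martingale inequalities in place of this decay.

**4.1. Two martingale inequalities.**

**LEMMA 4.1.** *Let $D=\{l',\dots,l''\}$ with $l'\ge1$. For $l\in D$, let $F_l$ be piecewise constant on $\mathcal T_{l-1}$. Then*

$$\sum_{l\in D}\int_\Omega(\Delta_lb)^2F_l^2\le\|b-\Pi_{l'-1}b\|_\infty^2\int_\Omega\max_{l\in D}F_l^2.$$

*Proof.* Put $M_l=\max_{l'\le n\le l}F_n^2$ and $M_{l'-1}=0$. The left side is at most

$$\sum_{n\in D}\int_\Omega(M_n-M_{n-1})\sum_{l=n}^{l''}(\Delta_lb)^2.$$

On each $\tau\in\mathcal T_{n-1}$ the factor $M_n-M_{n-1}$ is a nonnegative constant. By orthogonality,

$$\sum_{l\ge n}\int_\tau(\Delta_lb)^2\le\int_\tau(b-\Pi_{l'-1}b)^2\le|\tau|\,\|b-\Pi_{l'-1}b\|_\infty^2.$$

The remaining sum over $n$ telescopes. □

**LEMMA 4.2.** *Let $f_n=\Delta_nf_n$ for $1\le n\le J$, and let $S_1,\dots,S_L\subset\{1,\dots,J\}$. Then*

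$$\int_\Omega\max_{l\le L}\Big|\sum_{n\in S_l}f_n\Big|^2\le e\,(1+2\log L)\sum_n\|f_n\|^2.$$

*Proof.* Let $p=2+2\log L$ and $\psi(\xi)=\|\xi\|_{\ell^p}^2$ on $\mathbb R^L$. We use the standard inequality, valid for $p\ge2$ (see [3]),

$$\psi(\xi+\eta)\le\psi(\xi)+\nabla\psi(\xi)\cdot\eta+(p-1)\psi(\eta).$$

Let $\chi_n\in\{0,1\}^L$ indicate the sets that contain $n$, and put $Z_n=\sum_{n'\le n}f_{n'}\chi_{n'}$. Take $\xi=Z_{n-1}$ and $\eta=f_n\chi_n$. The linear term has integral zero, because $Z_{n-1}$ is piecewise constant on $\mathcal T_{n-1}$. Hence

$$\int\psi(Z_n)\le\int\psi(Z_{n-1})+(p-1)L^{2/p}\|f_n\|^2.$$

Now $L^{2/p}\le e$, and $\psi(Z_J)$ dominates the maximum in question. □

**4.2. The main estimate.** For $n\ge0$ with $2^n\le\Lambda(J)$, put

$$D_n=\{1\le l\le J:\ 2^n\le\Lambda(l)<2^{n+1}\},\qquad l_n=\min D_n,\qquad \beta_n(b)=\|b-\Pi_{l_n-1}b\|_\infty.$$

The sets $D_n$ partition $\{1,\dots,J\}$, and $\Lambda(l_n)=2^n$.

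**THEOREM 4.3.** *For either decomposition, every $b\in L^\infty(\Omega)$, every set $S$ and every order $\prec$,*

$$N_S(b)^2\lesssim\|b\|_\infty^2+\sum_n2^n\beta_n(b)^2, \tag{4.1}$$

$$N_\prec(b)^2\lesssim\|b\|_\infty^2+\max_n2^n\beta_n(b)^2. \tag{4.2}$$

*In particular,*

$$N_S(b)\lesssim\sqrt{\Lambda(J)}\,\|b\|_\infty. \tag{4.3}$$

*Proof.* Fix a partial derivative $\partial$ and integers $r,r'\ge0$, and put

$$f_i=\Delta_{k(i)-r}\,\partial u_i,\qquad g_j=\Delta_{k(j)-r'}\,\partial w_j.$$

Summation over $r$ and $r'$ recovers $\partial u_i$ and $\partial w_j$. Call $k(i)-r$ the rank of $f_i$, and $k(j)-r'$ the rank of $g_j$. Let $\bar f_l$ be the sum of the $|f_i|$ of rank $l$, and define $\bar g_l$ likewise. By Lemma 3.1,

$$X:=\Big(\sum_l\|\bar f_l\|^2\Big)^{1/2}\lesssim\gamma^r\|\mathbf u\|_*,\qquad Y:=\Big(\sum_l\|\bar g_l\|^2\Big)^{1/2}\lesssim\gamma^{r'}\|\mathbf w\|_*.$$

As $\sum_{r,r'}\gamma^{r+r'}<\infty$, it suffices to bound $|\sum_S\int bf_ig_j|$ by a constant times $XY$ times the square root of the right side of (4.1) or (4.2).

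The pairs of equal rank contribute at most $\|b\|_\infty XY$. The two remaining groups of pairs are exchanged by transposing $S$, which for an order means reversing it. So we need only treat the pairs in which $g_j$ has the larger rank, say $l$.

For such a pair $f_i$ is piecewise constant on $\mathcal T_{l-1}$. Hence $f_ig_j=\Delta_l(f_ig_j)$, and

$$\int bf_ig_j=\int(\Delta_lb)f_ig_j.$$

Define

$$F_l=\Big|\sum_{i:\ i-r<l,\ (i,\,l+r')\in S}f_i\Big|\quad\text{(level decomposition)},\qquad F_l=\sum_{l'<l}\bar f_{l'}\quad\text{(nodal decomposition)}.$$

In both cases $F_l$ is piecewise constant on $\mathcal T_{l-1}$. By Lemma 4.1, the pairs under consideration contribute at most

$$\sum_l\int|\Delta_lb|\,F_l\,\bar g_l\le Y\Big(\sum_l\int(\Delta_lb)^2F_l^2\Big)^{1/2}\le Y\Big(\sum_n\beta_n(b)^2\,\Big\|\max_{l\in D_n}F_l\Big\|^2\Big)^{1/2}. \tag{4.4}$$

For any $S$ we have $\|\max_{l\in D_n}F_l\|^2\lesssim2^nX^2$. In the level case this is Lemma 4.2, since $\log_2|D_n|\le2^{n+1}$. In the nodal case it is the Cauchy–Schwarz inequality, since $l<2^{n+1}$. This proves (4.1). The bound (4.3) follows from $\beta_n(b)\le2\|b\|_\infty$.

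Now let $S$ come from an order. Let $F_{l,q}$ be defined like $F_l$, but using only the terms whose rank lies in $D_q$. Put $X_q^2=\sum_{l\in D_q}\|\bar f_l\|^2$. We claim that

$$\Big\|\max_{1\le l\le J}F_{l,q}\Big\|\lesssim2^{q/2}X_q. \tag{4.5}$$

In the nodal case this is again the Cauchy–Schwarz inequality. In the level case, the set of ranks occurring in $F_{l,q}$ is the intersection of two initial segments of $D_q$. One is taken in the natural order, and the other in an order that does not depend on $l$. At most $(|D_q|+1)^2$ sets arise in this way, so Lemma 4.2 gives (4.5).

For $l\in D_n$ we have $F_l\le\sum_{q\le n}F_{l,q}$. By (4.5) and Young's convolution inequality,

$$\sum_n2^{-n}\Big\|\max_{l\in D_n}F_l\Big\|^2\lesssim\sum_n\Big(\sum_{q\le n}2^{(q-n)/2}X_q\Big)^2\lesssim X^2.$$

Inserting this in (4.4) proves (4.2). □

If $a_0$ is Lipschitz, then $\beta_n(a_0)\lesssim h_{l_n}$ and $l_n\ge2^n$. So (4.1) gives $N_S(a_0)\lesssim1$. Together with (4.3), (3.3) and Theorem 2.1, this yields the following result.

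**COROLLARY 4.4.** *Let $a=a_0+\epsilon b$ be admissible, where $a_0$ is Lipschitz, $|b|\le1$ and $0\le\epsilon\le\alpha$. Then $K_1\lesssim1+\epsilon\sqrt{\Lambda(J)}$. For every order and every $\omega\in(0,1]$,*

$$\|E\|_A^2\le1-\frac{c\,\omega}{1+\omega^2\epsilon^2\Lambda(J)}.$$

The choice $a_0=0$, $\epsilon=\alpha$ covers all admissible coefficients.

**Bibliographic comments.** For the V-cycle order, an estimate without smoothness was given in [2], and uniform estimates under fractional smoothness in [1]. Lemma 4.1 is the usual Carleson estimate for martingale paraproducts; see [4]. Lemma 4.2 is Nemirovski's inequality [3] applied to martingale transforms. Maximal bounds of order $\sqrt{\log L}$ in harmonic analysis are due to Grafakos, Honzík and Seeger [5] and Karagulyan [9]. Neither lemma is new.

## 5. Lower bounds

**THEOREM 5.1.** *For either decomposition and all sufficiently large $J$, there are an order $\prec$ and a function $b$, depending only on the meshes, with the following properties.*

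1. *The function $b$ is piecewise constant on $\mathcal T_J$ and $|b|\le1$. Moreover $\Pi_Lb=0$ for a level $L=L(J)$ that tends to infinity with $J$.*

2. *Let $a=a_0+\epsilon b$ be admissible, where $a_0$ is Lipschitz and $0<\epsilon\le\alpha$. For all solvers as in §3.1, all $\omega\in(0,1]$ and all $s\ge1$,*

$$\|E^s\|_A^2\ge1-\frac{C\,s\,\omega}{1+\omega^2\epsilon^2\Lambda(J)},\qquad 1+K_1\gtrsim\epsilon\sqrt{\Lambda(J)}. \tag{5.1}$$

*For the nodal decomposition, $\prec$ may be any order in which the first coordinates of the nodes are nondecreasing.*

The second inequality in (5.1) follows from the first, with $s=\omega=1$, by Theorem 2.1 and (3.3). We prove the first after a reduction that is common to both decompositions.

**5.1. Coefficients with small inclusions.** Fix $n_0\ge1$ such that every $\tau\in\mathcal T_k$, $k\ge1$, contains a closed element $\sigma_\tau\in\mathcal T_{k+n_0}$ in its interior. This is possible by quasi-uniformity, and $|\sigma_\tau|\eqsim|\tau|$. Put

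$$b_\tau=\mathbf 1_{\sigma_\tau}-\frac{|\sigma_\tau|}{|\tau|}\mathbf 1_\tau.$$

Let $x_\tau$ be the barycenter of $\sigma_\tau$. For $\xi\in\mathbb R^d$, let $w_{\tau,\xi}\in\mathcal M_{k+n_0}$ equal $\xi\cdot(x-x_\tau)$ at the vertices of $\sigma_\tau$ and vanish at all other nodes. It is supported in $\tau$ and satisfies

$$\nabla w_{\tau,\xi}=\xi\ \text{ on }\sigma_\tau,\qquad h_k^{-1}|w_{\tau,\xi}|+|\nabla w_{\tau,\xi}|\lesssim|\xi|,\qquad \int b_\tau\,\xi\cdot\nabla w_{\tau,\xi}=|\sigma_\tau|\,|\xi|^2. \tag{5.2}$$

**LEMMA 5.2.** *Let $\mathcal P$ be a partition of $\Omega$ into elements of levels between $1$ and $J-n_0$, and let $b=\sum_{\tau\in\mathcal P}b_\tau$. Let $G$ be a vector field that is piecewise constant on $\mathcal P$. Let $\mathbf t=(t_i)$ satisfy $\sum t_i=0$, and put $p_i=\sum_{j\prec i}t_j$. Assume that, for some $m\ge1$,*

$$\|\mathbf t\|_*^2\lesssim m,\qquad \|G\|\gtrsim m, \tag{5.3}$$

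$$\Big|\sum_i\int b\,(G-\nabla p_i)\cdot\nabla u_i\Big|\lesssim\sqrt m\,\|\mathbf u\|_*\qquad\forall\mathbf u. \tag{5.4}$$

*Then the first inequality in (5.1) holds with $m$ in place of $\Lambda(J)$.*

*Proof.* Define $v\in\mathcal V$ by

$$(v,w)_A=\epsilon\int b\,G\cdot\nabla w\qquad\forall w\in\mathcal V.$$

Take $w=\sum_{\tau\in\mathcal P}w_{\tau,G|_\tau}$. By (5.2), $(v,w)_A\gtrsim\epsilon\|G\|^2$ and $\|w\|_A\lesssim\|G\|$. Hence $\|v\|_A\gtrsim\epsilon m$.

Next let $u_i=T_i(v-p_i)$. By (2.1),

$$\sum_i|u_i|_i^2=\epsilon\sum_i\int b\,(G-\nabla p_i)\cdot\nabla u_i-\sum_{j\prec i}\int a_0\nabla t_j\cdot\nabla u_i.$$

By (5.4), (5.3) and $N_\prec(a_0)\lesssim1$, the right side is $O(\sqrt m\,\|\mathbf u\|_*)$. So $\sum|u_i|_i^2\lesssim m$, and Lemma 2.2 gives

$$\|v\|_A^2-\|E^sv\|_A^2\lesssim\frac{sm}{\omega}\lesssim\frac{s}{\omega\epsilon^2m}\,\|v\|_A^2.$$

Lemma 2.2 with all $t_i=0$, together with (3.3), bounds the same difference by $Cs\omega\|v\|_A^2$. It remains to note that

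$$\min\Big\{\omega,\frac1{\omega\epsilon^2m}\Big\}\le\frac{2\omega}{1+\omega^2\epsilon^2m}.\qquad\square$$

We therefore look for corrections of total size $\sqrt m$ whose partial sum has a gradient of size $m$ at the inclusions that are being relaxed at that moment. Let $\mathbf e$ denote the first coordinate vector.

**5.2. Proof of Theorem 5.1 for the level decomposition.** Let $m$ be the largest integer with $2^m(2n_0+1+m)\le J$, so that $m\eqsim\log J$. Put

$$L=2^m(n_0+1),\qquad M=n_0+m.$$

We use words in the letters $0$ and $1$. Words of length less than $m$ are denoted by $I$, and words of length $m$ by $\nu$.

*The sets.* Enumerate the words $I$ by increasing length, and assign to the $n$th word the level $j(I)=n(n_0+1)$. The levels $j(I)$ and $j(I)+1$ are all distinct and at most $L$.

Start with $\Omega_\emptyset=\Omega$. Given $\Omega_I$, let $\tau$ run through the elements of $\mathcal T_{j(I)-n_0}$ contained in $\Omega_I$, and set

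$$z_I=\sum_\tau w_{\tau,\mathbf e}\in\mathcal M_{j(I)},\qquad \Omega_{I1}=\bigcup_\tau\sigma_\tau,\qquad \Omega_{I0}=\Omega_I\setminus\Omega_{I1}.$$

Up to null sets, the two new sets are unions of elements of $\mathcal T_{j(I)}$, so the construction can be continued. The sets belonging to the words of any fixed length partition $\Omega$. By (5.2),

$$\nabla z_I=\mathbf e\ \text{ on }\Omega_{I1},\qquad h_{j(I)}^{-1}|z_I|+|\nabla z_I|\lesssim\mathbf 1_{\Omega_I},\qquad |\Omega_{I1}|\gtrsim|\Omega_I|. \tag{5.5}$$

*The coefficient.* Divide the levels $L+1,\dots,L+2^mM$ into $2^m$ blocks

$$B_\nu=\{k_\nu+1,\dots,k_\nu+M\},$$

one for each word $\nu$. All these levels are at most $J$. Let $\mathcal P$ consist, for each $\nu$, of the elements of $\mathcal T_{k_\nu}$ contained in $\Omega_\nu$. This defines $b$, and $\Pi_Lb=0$.

*The order.* Define lists of levels recursively. The list of $\nu$ is the block $B_\nu$, and

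$$\operatorname{list}(I)=\big(j(I),\ \operatorname{list}(I1),\ j(I)+1,\ \operatorname{list}(I0)\big).$$

The order $\prec$ is $\operatorname{list}(\emptyset)$, followed by all unused levels.

*The comparison path.* Put

$$t_{j(I)}=z_I,\qquad t_{j(I)+1}=-z_I,\qquad G=\mathbf e\sum_I\mathbf 1_{\Omega_{I1}},$$

and let all other $t_k$ be zero. Then $\sum t_k=0$, and $G$ is constant on each $\Omega_\nu$. Since $\sum_I|\Omega_I|=m|\Omega|$, (5.5) gives $\|\mathbf t\|_*^2\lesssim m$ and $\int|G|\gtrsim m$. This proves (5.3).

To verify (5.4), write

$$b\,(G-\nabla p_k)=\sum_\nu H_{\nu,k},\qquad H_{\nu,k}=\mathbf 1_{\Omega_\nu}\,b\,(G-\nabla p_k).$$

The field $G-\nabla p_k$ is piecewise constant on $\mathcal T_L$. By (5.5) it is bounded by $Cm$. We distinguish three cases.

(a) Let $k\le k_\nu$. Then $\int H_{\nu,k}\cdot\nabla u_k=0$. Indeed, on each element of $\mathcal T_{k_\nu}$ in $\Omega_\nu$, the function $b$ has mean zero and the other factors are constant.

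(b) Let $k\in B_\nu$. When level $k$ is visited, $z_I$ has been added and not yet subtracted exactly if $\nu$ begins with $I1$. For these words $\Omega_\nu\subset\Omega_{I1}$, and for the others the two sets are disjoint. By (5.5), $\nabla p_k=G$ on $\Omega_\nu$, so $H_{\nu,k}=0$.

(c) Let $k>k_\nu+M$. The field $H_{\nu,k}$ is piecewise constant on $\mathcal T_{k_\nu+n_0}$, and (3.4) gives

$$\Big|\int H_{\nu,k}\cdot\nabla u_k\Big|\lesssim m\,\gamma^{k-k_\nu}\,|\Omega_\nu|^{1/2}\,h_k^{-1}\|u_k\|.$$

For a fixed difference $k-k_\nu$, sum the bound in (c) over $\nu$ by the Cauchy–Schwarz inequality, using that the $k_\nu$ are distinct. Then sum over the differences larger than $M$. The left side of (5.4) is thus at most $Cm\gamma^M\|\mathbf u\|_*\lesssim\|\mathbf u\|_*$, and Lemma 5.2 applies. □

**5.3. Proof of Theorem 5.1 for the nodal decomposition.** Put $L=J-n_0$, $\mathcal P=\mathcal T_L$ and $m=J$. Let $c_i$ be the first coordinate of the node of $\phi_i$. Let $\prec$ be any order such that $c_j<c_i$ implies $j\prec i$. Define

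$$t_i^0=h_{k(i)}\phi_i\ \text{ if }k(i)\le L,\qquad t_i^0=0\ \text{ otherwise},\qquad p_i^0=\sum_{j\prec i}t_j^0.$$

Each level contributes $O(1)$ to $\|\mathbf t^0\|_*^2$, so $\|\mathbf t^0\|_*^2\lesssim J$.

*The gradient at the front of the sweep.* Set

$$G=\Pi_L\sum_j\mathbf 1_{\{x_1>c_j\}}\nabla t_j^0.$$

Integration with respect to $x_1$ gives

$$-\int_\Omega G\cdot\mathbf e=\sum_{k(j)\le L}h_{k(j)}\int_{\{x_1=c_j\}}\phi_j\ \gtrsim\sum_{k(j)\le L}h_{k(j)}^d\ \gtrsim\ J.$$

For $d=1$ the inner integral means the value $1$. The first inequality holds because $\phi_j\ge1/2$ on a ball of radius $ch_{k(j)}$ about its node. The second holds because each level $k>n_0$ has at least $ch_k^{-d}$ interior nodes. Thus $\|G\|\gtrsim J$.

*The residuals.* We first prove (5.4) with $p_i^0$ in place of $p_i$. If $k(i)\le L$, then $G$, $\nabla p_i^0$ and $\nabla u_i$ are piecewise constant on $\mathcal T_L$. The corresponding term vanishes because $\Pi_Lb=0$.

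Let $k(i)>L$, and let $x$ be a point of $\operatorname{supp}\phi_i$ in the interior of some $\tau\in\mathcal T_L$. Both $G(x)$ and $\nabla p_i^0(x)$ are combinations of the bounded vectors $\nabla t_j^0(x)$:

- In $G(x)$ the weight of the $j$th vector is the fraction of $\tau$ on which the first coordinate exceeds $c_j$.
- In $\nabla p_i^0(x)$ the weight is $1$ if $j\prec i$, and $0$ otherwise.

The two weights agree unless $|x_1-c_j|\le Ch_L$. Hence, on $\operatorname{supp}\phi_i$,

$$|G-\nabla p_i^0|\lesssim W:=\sum_{k\le L}W_k,\qquad W_k=\sum_{k(j)=k}\mathbf 1_{\operatorname{supp}\phi_j\,\cap\,\{|x_1-c_j|\le Ch_L\}}.$$

Each $W_k$ is bounded, and its support has measure $O(h_k^{-d}\,h_k^{d-1}h_L)$. So $\|W_k\|\lesssim\gamma^{L-k}$ and $\|W\|\lesssim1$. Only $n_0$ levels lie above $L$. By bounded overlap and the inverse inequality,

$$\Big|\sum_i\int b\,(G-\nabla p_i^0)\cdot\nabla u_i\Big|\lesssim\|W\|\,\Big\|\sum_{k(i)>L}|\nabla u_i|\Big\|\lesssim\|\mathbf u\|_*. \tag{5.6}$$

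*Closing the path.* The nodal functions of level $k$ sum to $1$ outside a boundary layer of measure $O(h_k)$. Therefore

$$\Big\|\nabla\sum_it_i^0\Big\|\lesssim\sum_kh_k^{1/2}\lesssim1.$$

By (3.3) there is a family $\mathbf t^1$ with $\sum t_i^1=\sum t_i^0$ and $\|\mathbf t^1\|_*\lesssim1$. Put $\mathbf t=\mathbf t^0-\mathbf t^1$. Then $\sum t_i=0$ and (5.3) holds.

By (4.3), replacing $\mathbf t^0$ by $\mathbf t$ changes the sum in (5.6) by at most

$$N_\prec(b)\,\|\mathbf t^1\|_*\|\mathbf u\|_*\lesssim\sqrt J\,\|\mathbf u\|_*.$$

So (5.4) holds, and Lemma 5.2 applies. □

Corollary 4.4 and Theorem 5.1 give (1.2). With $a_0=1$, $\epsilon=1-\alpha^{-1}$ and $\omega=1$, they also give the sweep counts stated in §1.

*Remark* 5.1. Under uniform refinement the ratio $|\sigma_\tau|/|\tau|$ is constant, so the coefficient $1+\epsilon b$ takes only two values in either example.

*Remark* 5.2. For the coefficient of §5.3, the level decomposition has $K_1\lesssim1$. Indeed, only $n_0$ of the functions $\Delta_lb$ in (4.4) are nonzero, and $\|F_l\|\le X$ by orthogonality. On this one problem, then, the V-cycle converges uniformly, while the number of sweeps needed by the spatial order grows like $J$.

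*Remark* 5.3. We make no claim about the spectral radius of $E$. The symmetrized sweep [13, Algorithm 3.4] has error operator $E^*E$, with spectral radius $\|E\|_A^2$. For that method, (1.2) also describes the asymptotic rate.

**Bibliographic comments.** Oswald's examples of a logarithmic loss [11] are Toeplitz matrices. The idea behind our two orders comes from the divergent rearrangements of the Haar system found by Olevskii and Ul'yanov; see [10], and [9] for sharp maximal estimates. There, too, terms are arranged so that a suitable partial sum at each point contains values of only one sign. Here the inclusions convert large partial sums into a slowly converging error, and Lemma 2.2 deals with the redundancy of the decomposition.

## 6. Continuous coefficients

The coefficient in Theorem 5.1 changes with $J$. We now consider fixed continuous coefficients.

Let $\mu:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\mu(0)=0$. Let $\mathcal C_\mu$ be the set of admissible coefficients with $|a(x)-a(y)|\le\mu(|x-y|)$. Put $\ell(\delta)=\log\log\delta^{-1}$ for the level decomposition and $\ell(\delta)=\log\delta^{-1}$ for the nodal decomposition. Then $\ell(h_k)\eqsim\Lambda(k)$ for large $k$.

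**THEOREM 6.1.** *Consider either decomposition, with solvers as in §3.1.*

1. *Suppose that $\mu(\delta)^2\ell(\delta)$ is bounded as $\delta\to0$. Then there is $c>0$ such that $\|E\|_A^2\le1-c\,\omega$ for all $a\in\mathcal C_\mu$, all $J$, all orders and all $\omega\in(0,1]$.*

2. *Otherwise there are a single coefficient $a\in\mathcal C_\mu$, a sequence $J_n\to\infty$ and an order for each $J_n$, such that $K_1\to\infty$ and $\|E\|_A\to1$ uniformly in $\omega\in(0,1]$. For the nodal decomposition the orders may be the spatial orders of Theorem 5.1.*

*Proof.* In the first case $\beta_n(a)\le\mu(Ch_{l_n})$ and $\Lambda(l_n)=2^n$. Hence $2^n\beta_n(a)^2$ is bounded in terms of $\mu$. By (4.2), $K_\prec$ is bounded, and Theorem 2.1 gives the assertion.

In the second case, the monotonicity of $\mu$ implies

$$\limsup_{J\to\infty}\mu(h_J)^2\Lambda(J)=\infty. \tag{6.1}$$

Let $b_J$ be the function of Theorem 5.1. On each element of $\mathcal T_J$, multiply $b_J$ by the product of the barycentric coordinates, normalized to have mean one. The resulting function $\tilde b_J$ vanishes on all element boundaries and satisfies

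$$\Pi_J\tilde b_J=b_J,\qquad |\tilde b_J|\lesssim1,\qquad |\tilde b_J(x)-\tilde b_J(y)|\lesssim\min\{1,|x-y|/h_J\}.$$

Starting from $a_0=1$, define Lipschitz functions

$$a_n=a_{n-1}+\epsilon_n\tilde b_{J_n},\qquad \epsilon_n=c_02^{-n}\mu(h_{J_n}),$$

where $c_0>0$ is a small constant. The levels $J_n$ are chosen inductively. Let $C_n$ be the constant in (5.1) for the Lipschitz function $a_{n-1}$, which does not depend on $J_n$. By (6.1) we can take $J_n$ so large that

$$\mu(h_{J_n})\le1,\qquad L(J_n)>J_{n-1},\qquad \epsilon_n\sqrt{\Lambda(J_n)}\ge nC_n,$$

where $J_0=0$.

Since $\mu$ is concave and nondecreasing, $\mu(h)\min\{1,\delta/h\}\le\mu(\delta)$. For small $c_0$ the functions $a_n$ therefore converge uniformly to some $a\in\mathcal C_\mu$, and all the functions $a_{n-1}+\epsilon_nb_{J_n}$ are admissible.

The bilinear form on $\mathcal M_{J_n}$ depends only on $\Pi_{J_n}a$. For $n'>n$ we have $\Pi_{J_n}\tilde b_{J_{n'}}=0$. Hence $a$ and $a_{n-1}+\epsilon_nb_{J_n}$ define the same discrete problem on level $J_n$. Theorem 5.1 now gives

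$$1-\|E\|_A^2\le\frac{C_n\,\omega}{1+\omega^2\epsilon_n^2\Lambda(J_n)}\le\frac{C_n}{2\epsilon_n\sqrt{\Lambda(J_n)}}\le\frac1{2n}.$$

By Theorem 2.1 with $\omega=1$ and (3.3), it follows that $K_1\to\infty$. □

## REFERENCES

[1] J. H. Bramble and J. E. Pasciak, *New estimates for multilevel algorithms including the V-cycle*, Math. Comp., 60 (1993), pp. 447–471.

[2] J. H. Bramble, J. E. Pasciak, J. Wang, and J. Xu, *Convergence estimates for multigrid algorithms without regularity assumptions*, Math. Comp., 57 (1991), pp. 23–45.

[3] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, *Nemirovski's inequalities revisited*, Amer. Math. Monthly, 117 (2010), pp. 138–160.

[4] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, W. A. Benjamin, Reading, MA, 1973.

[5] L. Grafakos, P. Honzík, and A. Seeger, *On maximal functions for Mikhlin–Hörmander multipliers*, Adv. Math., 204 (2006), pp. 363–378.

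[6] M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput., 15 (1994), pp. 547–565.

[7] M. Griebel, *Parallel domain-oriented multilevel methods*, SIAM J. Sci. Comput., 16 (1995), pp. 1105–1125.

[8] M. Griebel and P. Oswald, *On the abstract theory of additive and multiplicative Schwarz algorithms*, Numer. Math., 70 (1995), pp. 163–180.

[9] G. A. Karagulyan, *On systems of non-overlapping Haar polynomials*, Ark. Mat., 58 (2020), pp. 121–131.

[10] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, Providence, RI, 1989.

[11] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing, 52 (1994), pp. 245–255.

[12] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727, 2015.

[13] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.

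[14] J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc., 15 (2002), pp. 573–597.

[15] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math., 49 (1986), pp. 379–412.

[16] X. Zhang, *Multilevel Schwarz methods*, Numer. Math., 63 (1992), pp. 521–539.
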